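# REDUNDANT SOURCES CAPTURE ONE-STEP LOOKAHEAD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sites that supply data for a target population can be redundant: two may share a response function, or one may be a combination of others. We ask how one-step lookahead spends its budget in this case. We use the Gaussian model of Anonymous (2027), in which labels are bought to reduce the posterior variance of a predictor fitted on the span of the sources. That paper obtains a positive limiting share for every source when the sources are linearly independent. We show that a single linear relation changes the allocation completely. Let $q$ be the codimension of the true source span, and suppose the sources share a covariate covariance. If $q\ge3$, each nonredundant source receives only $T^{1/2+o(1)}$ of the first $T$ labels, however relevant it is to the target. For a duplicated pair, this holds under arbitrary covariate shift. If $q=2$, the growth exponent is random: for generic coefficients, the label count $r(T)$ of a nonredundant source satisfies $\log T/\log r(T)\Rightarrow\mathrm{Uniform}[1,2]$. In both cases, no policy reduces the variance faster than a negative power of $\log\log T$.

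## 1 INTRODUCTION

A learner who buys labels from several sites rarely knows in advance that the sites differ. Two hospitals may see different patients and still follow the same outcome model. Such redundancy looks harmless, since either site could stand in for the other.

Anonymous (2027) choose sites by one-step lookahead. Each round buys the data that most reduce the expected posterior variance of a predictor fitted to a fixed target sample. In a Gaussian model with sufficient sampling, they prove that this rule approaches an oracle allocation with positive shares, and that the variance decays as $1/T$. The theorem requires linearly independent source coefficients. Yet their census experiment contains two populations whose fitted models have correlation $0.99$, and they argue that the total collected from this pair matters more than its split. This suggests a question outside their theory: *how much of the budget does lookahead give to redundant sources?*

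In the Gaussian model, the answer is nearly all of it. Posterior draws of two duplicated sources differ by a small random vector. Least squares rescales that vector into a full extra feature whose direction is pure noise. Further labels shrink the vector but never settle its direction. A redundant source therefore keeps promising a gain of about $1/t$ in round $t$, while any other source with $r$ labels promises about $1/r^2$. These balance at $r=\sqrt t$.

The promise lapses only when the estimated difference passes unusually close to zero. The allocation thus depends on whether an associated random walk is transient or recurrent. We make **three contributions**:

1. **Persistent uncertainty.** Under any policy, redundancy keeps the objective above a negative power of $\log\log t$. With one relation, the deployed predictor fails to converge even when every source is learned (Theorem 1).
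2. **A square-root allocation.** In codimension at least three, lookahead gives each nonredundant source $t^{1/2+o(1)}$ labels. We cover any number of relations under proportional covariances, and one short relation under arbitrary covariate shift (Theorem 2).
3. **A random exponent in codimension two.** With one relation, the nonredundant counts track the reciprocal of the record-low singular value of the posterior mean (Theorem 4). In codimension two, this yields an explicit limit law for their growth exponent (Theorem 5).

## 2 Related Work

**Guarantees for myopic design.** One-step lookahead follows the knowledge-gradient principle (Frazier et al., 2008), which Mittal et al. (2025) apply to posterior variance. Greedy selection is asymptotically optimal in regular parametric models (Li & Zhao, 2024), and Mussmann (2026) studies its approximation ratio in linear regression. Bect et al. (2019) prove consistency of uncertainty-reduction rules for almost every truth under the prior. The closest result is Theorem 3 of Anonymous (2027), whose model and gain identity we use. These results do not determine the allocation when the estimated quantity is discontinuous at the true parameter, as it is here.

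**Singular parameters.** Estimators can have random limits when a rank condition fails (Phillips, 1989), and Theorem 1 is a sequential counterpart of this effect. Bandit algorithms with tied or nearly tied arms can have random limiting shares (Kalvit & Zeevi, 2021; Kuang & Wager, 2021). In our setting, the singularity changes the polynomial order of sampling at sources that take no part in it.

**Recurrence and transience.** We use Lyapunov functions in the manner of Lamperti (1960). The trace condition for walks with adaptively chosen increments is due to Peres et al. (2013), and Eldan et al. (2016) show when it can be met. The logarithmic exponent in Theorem 2 is that of the escape rate of Dvoretzky & Erdős (1951). Logarithmic hitting probabilities for planar Brownian motion are classical (Spitzer, 1958). Our work is to reduce the lookahead rule to such a walk, although the rule itself selects the increments.

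## 3 Data Collection with Redundant Sources

**Sources and priors.** There are $K$ sources. Source $k$ supplies an independent iid stream
$$x\sim N(0,\Sigma_k),\qquad y=x^\top\theta_k^\star+\varepsilon,\qquad \varepsilon\sim N(0,\sigma_k^2),$$
with $\theta_k^\star\in\mathbb R^d$, known $\Sigma_k\succ0$ and $\sigma_k>0$, and noise independent of $x$. The learner places independent nondegenerate Gaussian priors on the columns of $\theta=[\theta_1\cdots\theta_K]$. Each source starts with at least one label, and each round buys one more label from a chosen source. After round $t$, source $k$ has $r_k(t)$ labels, and the posterior $\mu_t$ has independent columns $N(\hat\theta_k,V_k)$.

**Predictor and policy.** The target sample is fixed and has a design of rank $d$. For each draw $\theta$, the predictor $\psi_\theta$ is the least-squares fit to this sample within the span of $\theta$. Choose coordinates in which the target Gram matrix is the identity, and let $\beta$ be the target-only least-squares coefficient. Then
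$$\psi_\theta=P_\theta\beta,\qquad \bar\psi_t=\mathbb E_{\mu_t}\psi_\theta,\qquad C(\mu_t)=\operatorname{tr}\big(\Sigma^{\rm tgt}\operatorname{Cov}_{\mu_t}\psi_\theta\big).$$
Here $P_\theta$ is the orthogonal projection onto the column span, and $\Sigma^{\rm tgt}\succ0$ is the target covariance. The learner deploys $\bar\psi_t$. One-step lookahead selects a source that maximizes the posterior predictive gain
$$\Delta_k=C(\mu_t)-\mathbb E[C(\mu_{t+1})\mid\mu_t,k].$$

**Redundancy.** Let $\mathcal S$ be the span of the true coefficients, and set
$$\ell=K-\dim\mathcal S,\qquad q=d-\dim\mathcal S .$$
Thus $\ell$ counts independent linear relations. A source is *redundant* if its true coefficient lies in the span of the others, and *essential* otherwise. We write $\mathcal R$ and $\mathcal E$ for these two sets.

**Assumption 1** (Redundant sources)**.** $K<d$, $\ell\ge1$, and $\beta\notin\mathcal S$.

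The last condition holds for almost every noisy target sample. The first two give $q=d-K+\ell\ge2$.

We write $a\lessapprox b$ if $a\le(\log\log t)^c\,b$ for all large $t$, with a deterministic exponent $c$. We write $a\approx b$ if this holds in both directions. Unless stated otherwise, results hold almost surely at the fixed true parameter.

## 4 Understanding One-step Lookahead under Redundancy

We first show that no allocation recovers the $1/t$ rate.

**Theorem 1** (Persistent uncertainty)**.** *Under Assumption 1, every non-anticipating policy has $C(\mu_t)\gtrapprox1$. If $\ell=1$, then also $\limsup_t C(\mu_t)>0$. If $\ell=1$ and all counts diverge, then every vector*
$$P_{\mathcal S}\beta+uu^\top\beta,\qquad u\perp\mathcal S,\quad |u|=1,$$
*is a limit point of $\bar\psi_t$.*

These limit points include the intended predictor $P_{\mathcal S}\beta$ and the predictor $\beta$ that ignores the sources. We next describe how lookahead responds to this uncertainty.

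**Assumption 2** (Covariates of redundant sources)**.** Either (a) the matrices $\Sigma_k$, $k\in\mathcal R$, are proportional, or (b) $\ell=1$ and $|\mathcal R|\le d-K$.

**Theorem 2** (Square-root allocation)**.** *Suppose Assumptions 1 and 2 hold and $q\ge3$. There is $\alpha>0$ such that one-step lookahead satisfies, for every essential source $k$ and all large $t$,*
$$\sqrt t\ \lessapprox\ r_k(t)\ \le\ \sqrt t\,(\log t)^{1/\alpha}.$$
*In case (a), any $\alpha\in(0,q-2)$ is admissible.*

For example, take three sources in dimension $d\ge5$, with arbitrary covariances and noise levels. Let source 3 have exactly the target's coefficient, and let sources 1 and 2 share a coefficient linearly independent of it. Lookahead spends a fraction $1-t^{-1/2+o(1)}$ of its budget on sources 1 and 2.

The lower bound implies the sufficient-sampling condition of Anonymous (2027), so that condition does not prevent the effect. Nor does the relation need to be exact.

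**Corollary 3** (Nearly redundant sources)**.** *Let $\theta^\star$ satisfy the hypotheses of Theorem 2. Generate the data instead from matrices $\theta^{(T)}=\theta^\star+O(T^{-1/2})$, which may have full rank. Then $\max_{k\in\mathcal E}r_k(T)\le\sqrt T(\log T)^{1/\alpha}$ with probability tending to one.*

With one relation, the allocation has a pathwise description that needs no condition on the covariances or on $q$. Let $s_t$ be the smallest singular value of the posterior mean matrix $\hat\theta$ after round $t$.

**Theorem 4** (Allocation follows record lows)**.** *Under Assumption 1 with $\ell=1$, one-step lookahead satisfies, for every essential source $k$,*
$$\max_{2\le\tau\le t}\frac1{s_\tau+(\log\tau)^2/\tau}\ \lessapprox\ r_k(t)\ \lessapprox\ \max_{2\le\tau\le t}\frac1{s_\tau+1/\tau}.$$

Typically $s_t$ is near $t^{-1/2}$. In the remaining case $q=2$, which means $K=d-1$ and $\ell=1$, its record lows are smaller by a random power of $t$.

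**Theorem 5** (Random growth exponent)**.** *Let $K=d-1$, $\beta\ne0$, and $\Sigma_1=\dots=\Sigma_K$. Fix $w\ne0$, and draw $\theta^\star$ from any probability density on the subspace $\{\theta:\theta w=0\}$. For every $k$ with $w_k=0$, one-step lookahead satisfies*
$$\lim_{T\to\infty}\mathbb P\big(r_k(T)\le T^x\big)=2-\frac1x,\qquad \tfrac12<x<1 .$$
*Equivalently, $\log T/\log r_k(T)$ converges in law to the uniform distribution on $[1,2]$. Almost surely, the set of limit points of $\log r_k(T)/\log T$ is $[\frac12,1]$.*

The condition $q\ge3$ in Theorem 2 is therefore necessary.

The limit has a simple heuristic explanation. By Theorem 4, $r_k(T)\le T^x$ requires $s_t$ to stay above about $T^{-x}$ for $T^x\le t\le T$. In the time variable $1/t$, the process $s_t$ resembles the modulus of a planar Brownian motion. It must travel from radius $T^{-1/2}$ to radius $T^{-x/2}$ without reaching $T^{-x}$, which has probability $(x-\frac12)/(x/2)$. The proof in Section B.4 works directly with the adaptive process.

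## 5 Conclusion

One-step lookahead treats the direction of a vanishing difference between sources as something it can learn, and spends almost its whole budget on that direction. Under a common covariate covariance, we determine the growth exponent of the other counts for every deficient rank with $K<d$, generically when $q=2$.

Two limitations remain. For covariate shifts outside Assumption 2, and for unequal covariances when $q=2$, we do not determine the exponent, although Theorem 4 still applies when $\ell=1$. Our results also concern the unconstrained fit analyzed by Anonymous (2027). Their census experiment uses simplex weights, which cannot rescale a small difference, and we make no claim about that experiment.

## A Notation and standard facts

We omit the round index when it is clear. The norm $|\cdot|$ is Euclidean or Frobenius, and $\|\cdot\|$ is the operator norm. The symbols $\lesssim$ and $\asymp$ hide constants that may depend on the model and the sample path, but not on $t$. For covariances they refer to the semidefinite order. A term $\tilde O(b)$ has norm $\lessapprox b$. Set
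$$e=\beta-\psi_\theta,\qquad \bar e=\mathbb E_{\mu_t}e,\qquad N=\min_{k\in\mathcal R}r_k .$$

**Source streams.** Let $S_k(r)=\Sigma_k^{-1}\sum_{j\le r}x_j\varepsilon_j$, summed along the stream of source $k$. The conjugate formulas give $\hat\theta_k-\theta_k^\star=(I+o(1))(S_k(r_k)+O(1))/r_k$ as $r_k\to\infty$. Every policy reads a prefix of each stream. The law of the iterated logarithm therefore gives, for all policies,
$$V_k\asymp I/r_k,\qquad \|r_kV_k-\sigma_k^2\Sigma_k^{-1}\|+|\hat\theta_k-\theta_k^\star|\lessapprox r_k^{-1/2}.\tag{1}$$

A new label moves $\hat\theta_k$ by
$$\delta=\frac{V_kx\,\big(\varepsilon+x^\top(\theta_k^\star-\hat\theta_k)\big)}{\sigma_k^2+x^\top V_kx}.$$
Gaussian tails give $|\delta|\lesssim(\log t)/r_k$ along the path. When all counts are $\gtrapprox\sqrt t$, substituting (1) gives the moments conditional on the past:
$$\begin{gathered}\mathbb E\delta=r_k^{-1}\big(I+\tilde O(r_k^{-1/2})\big)\,\mathbb E(\theta_k^\star-\hat\theta_k),\\ \mathbb E\delta\delta^\top=r_k^{-2}\big(\sigma_k^2\Sigma_k^{-1}+\tilde O(r_k^{-1/2})\big),\qquad \mathbb E|\delta|^n\lesssim r_k^{-n}\quad(n\ge1).\end{gathered}\tag{2}$$
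These also hold for random $\theta^\star$, provided each conditional $L^n$ norm of $\theta_k^\star-\hat\theta_k$ is $\tilde O(r_k^{-1/2})$.

**Relations adapted to the counts.** Scan the sources in decreasing order of count. Keep a source if its true coefficient is outside the span of those already kept. The kept set $\mathcal B$ indexes a basis of $\mathcal S$. For each $i\notin\mathcal B$, there is $w^{(i)}\in\ker\theta^\star$ with $w^{(i)}_i=1$, supported on $i$ and on members of $\mathcal B$ with count at least $r_i$. Only finitely many such vectors can occur.

Let $W$ be the $K\times\ell$ matrix with columns $\sqrt{r_i}\,w^{(i)}$, and let $W_k$ be its $k$th row. Then $W_k=0$ exactly when $k$ is essential, and $|W_k|^2\lesssim r_k$. The rows outside $\mathcal B$ form $\operatorname{diag}(\sqrt{r_i})$. Since $\theta^\star W=0$, (1) gives
$$\operatorname{Cov}_{\mu_t}(\theta W)\asymp I,\qquad |\hat\theta W|\lessapprox1.\tag{3}$$
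When $\ell=1$, we write $w$ for the null vector, relabeling and scaling so that $w_1=1$. The single index $i\notin\mathcal B$ then has count $N$, and $W=\sqrt N\,w/w_i$.

**Cited results.** We use the following three statements.

- *Projection perturbation* (Wedin, 1973). Matrices $M,M'$ of the same size and full column rank satisfy $\|P_M-P_{M'}\|\le\|M-M'\|/s_{\min}(M)$.
- *Almost supermartingales* (Robbins & Siegmund, 1971). Let $Y_t,b_t\ge0$ be adapted, with $\mathbb E[Y_{t+1}\mid\mathcal F_t]\le Y_t+b_t$ and $\sum b_t<\infty$ almost surely. Then $Y_t$ converges almost surely to a finite limit.
- *Spectral balancing* (Eldan et al., 2016, Theorem 1). Let $q\ge3$. For any collection of at most $q-1$ positive definite $q\times q$ matrices $M_j$, some matrix $B$ satisfies $\operatorname{tr}(BM_jB^\top)>2\|BM_jB^\top\|$ for all $j$.

We also use a small-ball bound. A Gaussian vector $g\in\mathbb R^n$ with covariance $\gtrsim I$ has bounded density, so $\mathbb P(|g|\le\epsilon)\lesssim\epsilon^n$ uniformly in its mean. The covariance bound is preserved for one block of coordinates after conditioning on the others.

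## B Proofs of the main results

Supporting lemmas appear at their first use. Theorem 1 rests on a lower bound for the residual $e$. The same bound starts the analysis of the gains, from which the other results follow.

### B.1 Proof of Theorem 1: persistent uncertainty

**Lemma 6** (Residual of a random span)**.** *Let $A$ have $d-q$ independent columns. Let $\Xi$ be a Gaussian $d\times\ell$ matrix with mean $Z$ and covariance $\asymp I$. With probability at least $0.9$,*
$$\operatorname{dist}(\beta,\operatorname{span}(A,\Xi))\gtrsim\operatorname{dist}(\beta,\operatorname{span}A)\,(1+|Z|)^{-\ell}.$$

*Proof.* Let $\xi_i$ be the columns of $\Xi$. Computing the volume of $(A,\beta,\Xi)$ in two orders shows that the left side equals
$$\operatorname{dist}(\beta,\operatorname{span}A)\prod_{i=1}^{\ell}\frac{\operatorname{dist}(\xi_i,\operatorname{span}(A,\beta,\xi_{<i}))}{\operatorname{dist}(\xi_i,\operatorname{span}(A,\xi_{<i}))}.$$
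Each span in a numerator has dimension at most $K<d$. By the small-ball bound, all numerators are $\gtrsim1$ with probability $0.95$. By Markov's inequality, all denominators are $\lesssim1+|Z|$ with probability $0.95$. □

**Lemma 7** (Residual and variance)**.** *Every policy satisfies*
$$|\bar e|\gtrsim(1+|\hat\theta W|)^{-2\ell},\qquad C(\mu_t)\gtrsim(1+|\hat\theta W|)^{-4\ell-2}.$$

*Proof.* Each source posterior either becomes constant or converges weakly to the point mass at the truth. Under the limiting product law, the columns of $(\beta,\theta_{\mathcal B})$ are almost surely linearly independent, for each possible $\mathcal B$. Hence $\operatorname{dist}(\beta,\operatorname{span}\theta_{\mathcal B})\gtrsim1$ with posterior probability at least $0.9$.

Given $\theta_{\mathcal B}$, the columns of $\theta W$ are independent with covariances $r_iV_i\asymp I$. By (3), their conditional mean is $\lesssim1+|\hat\theta W|$ with probability at least $0.9$. Since $\operatorname{span}\theta=\operatorname{span}(\theta_{\mathcal B},\theta W)$, Lemma 6 gives $\mathbb E|e|^2\gtrsim(1+|\hat\theta W|)^{-2\ell}$. The identity $|e|^2=\beta^\top e$ proves the first claim.

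Let $\xi$ be a column of $\theta W$. The normal equation $\xi^\top e=0$ gives
$$|\bar e|\lesssim\mathbb E|\xi^\top\bar e|=\mathbb E|\xi^\top(\bar e-e)|\lesssim(1+|\hat\theta W|)\,C(\mu_t)^{1/2}.$$
This proves the second claim. □

**Lemma 8** (Excursions that no policy avoids)**.** *Let $\ell=1$. There are constants $c_0,M_1>0$ with the following property. For each $M\ge0$ and unit vector $u$, there is almost surely an increasing sequence $(n_j)$ with $\log n_{j+1}/\log n_j\to1$ such that every state with $N\in\{n_j\}$ satisfies*
$$|\sqrt N\,\hat\theta w-cMu|\le M_1\quad\text{for some }c\ge c_0 .$$

*Proof.* Set $\nu_j=2^{j^2}$. For even $j$, let $E_j$ be the event that
$$\big|S_k(r)-S_k(\nu_{j-1})-Mw_k\sqrt{\nu_j}\,u\big|\le M_0\,r/\sqrt{\nu_j}$$
for all $k\in\mathcal R$ and $\nu_j\le r\le\nu_{j+1}$. These events are independent.

By the central limit theorem, the left sides at $r=\nu_j$ are all at most $\sqrt{\nu_j}$ with probability bounded below. By the Hájek–Rényi inequality, the later increments satisfy $|S_k(r)-S_k(\nu_j)|\le(M_0-1)r/\sqrt{\nu_j}$ throughout with probability at least $1/2$. Here $M_0$ can be chosen independently of $M$ and $u$. Thus $\liminf_j\mathbb P(E_j)>0$, and Borel–Cantelli shows that the gaps between successful indices are $O(\log j)$.

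The law of the iterated logarithm gives $|S_k(\nu_{j-1})|=o(\sqrt{\nu_j})$ and $\sup_{r\ge\nu_{j+1}}|S_k(r)|/r=o(\nu_j^{-1/2})$. On $E_j$ with $j$ large, every count $r_k\ge\nu_j$ therefore satisfies
$$\big|\sqrt{\nu_j}\,(\hat\theta_k-\theta_k^\star)-Mw_k(\nu_j/r_k)u\big|\le M_0+1.$$
Multiply by $w_k$ and sum. When $N=\nu_j$, this gives the claim with $c=\sum_kw_k^2N/r_k\ge\min_{k\in\mathcal R}w_k^2$. □

*Proof of Theorem 1.* Lemma 7 and (3) give $C(\mu_t)\gtrapprox1$.

Let $\ell=1$. If $N$ stays bounded, so does $|\hat\theta W|$. Otherwise $N$ visits every large integer, and Lemma 8 with $M=0$ bounds $|\hat\theta W|$ along a subsequence. In either case Lemma 7 gives $\limsup C(\mu_t)>0$.

Finally, suppose all counts diverge, and fix a unit vector $u\perp\mathcal S$. Write $\theta_{-1}$ for the columns $2,\dots,K$. At the times supplied by Lemma 8, the posterior of $\theta_{-1}$ concentrates at a basis of $\mathcal S$. The vector $\sqrt N\,\theta w/(cM)$ is within $O(1/M)$ of $u$ in posterior $L^2$. Together these vectors span the same space as $\theta$. The projection is bounded, and is continuous at matrices of full rank. Letting $t\to\infty$ and then $M\to\infty$ shows that $P_{\mathcal S}\beta+uu^\top\beta$ is a limit point. A countable dense set of $u$ suffices, since the set of limit points is closed. □

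### B.2 Proof of Theorem 2: square-root allocation

We express each gain through a sensitivity matrix and compute that matrix near the singularity. We then show that the sensitivity of the redundant sources cannot become too small.

#### B.2.1 Gains at an arbitrary state

Define $D_k=\operatorname{Cov}_{\mu_t}(\psi_\theta,\theta_k)V_k^{-1}$. This is the derivative of $\bar\psi_t$ under translation of $\hat\theta_k$.

**Lemma 9** (Two-sided gain bound)**.** *Every policy satisfies $\Delta_k\lesssim1/r_k$ and $\sqrt{\Delta_k}\approx(1+|D_k|)/r_k$.*

*Proof.* By total variance, $\Delta_k$ is the predictive variance of $\bar\psi_{t+1}$ in the $\Sigma^{\rm tgt}$ norm (Anonymous, 2027, Theorem 1). Fix the next covariate $x$, and put
$$z=\theta_k-\hat\theta_k,\qquad g=\frac{x^\top z}{\sqrt{x^\top V_kx}},\qquad \kappa=\frac{x^\top V_kx}{\sigma_k^2+x^\top V_kx}.$$
The label depends on $\theta$ only through $g$, and its squared correlation with $g$ is $\kappa$. Let $h_n=\mathbb E[\psi_\theta H_n(g)]$, where $H_n$ are the orthonormal Hermite polynomials. Mehler's formula gives
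$$\Delta_k\asymp\mathbb E_x\sum_{n\ge1}\kappa^n|h_n|^2,\qquad\sum_n|h_n|^2\le|\beta|^2 .$$
Thus $\Delta_k\lesssim\mathbb E\kappa\lesssim1/r_k$, and the terms with $n\ge2$ total $O(r_k^{-2})$. The first term is
$$\mathbb E_x\frac{|D_kV_kx|^2}{\sigma_k^2+x^\top V_kx}\asymp\frac{|D_k|^2}{r_k^2}.$$

It remains to prove $\Delta_k\gtrapprox r_k^{-2}$. Let $Q=\mathbb E[\psi_\theta\otimes(zz^\top-V_k)]$. The second term is
$$\mathbb E_x\frac{|Q[x,x]|^2}{2(\sigma_k^2+x^\top V_kx)^2}\asymp|Q|^2,$$
since $V_k$ is bounded and $Q$ is symmetric in its last two indices. Multiply the normal equation $e^\top(\hat\theta_k+z)=0$ by $z$ and take expectations:
$$V_k\bar e=V_kD_k^\top\hat\theta_k+\mathbb E[(zz^\top-V_k)\psi_\theta].$$
Hence $|\bar e|/r_k\lesssim|D_k|/r_k+|Q|\lesssim\sqrt{\Delta_k}$. Lemma 7 and (3) give $|\bar e|\gtrapprox1$. □

From now on the policy is one-step lookahead. Consider the last selection, up to round $t$, of the most sampled source $j$. At that round $r_j\gtrsim t$, so $r_k^{-2}\lessapprox\Delta_k\le\Delta_j\lesssim1/t$ for every $k$. Therefore
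$$\min_k r_k(t)\gtrapprox\sqrt t.\tag{4}$$
This is the lower bound in Theorem 2. It uses only Assumption 1.

#### B.2.2 Sensitivity near the singularity

Let $A=\hat\theta_{\mathcal B}$ and $Z=(I-P_A)\hat\theta W$. The matrix $Z$ measures, in posterior standard deviations, how far the posterior mean is from having the true rank. By (3), $|Z|\lessapprox1$.

**Proposition 10** (Common sensitivity)**.** *There are $d\times d$ matrices $G=(G_i)_{i\notin\mathcal B}$ with $|G|\lesssim|Z|$ such that, for every $k$,*
$$D_k=\sum_{i\notin\mathcal B}W_{ki}G_i+\tilde O\big(1+\sqrt{r_k/N}\big).\tag{5}$$
*If $\ell=1$, or if the $\Sigma_k$ with $k\in\mathcal R$ are proportional, then also $|G|\gtrapprox|Z|$.*

*Proof.* **Separating the noise directions.** Obtain $\hat W$ by subtracting $(A^\top A)^{-1}A^\top\hat\theta W$ from the rows $\mathcal B$ of $W$. Then $\hat W-W=\tilde O(1)$. The matrix $\Xi=\theta\hat W$ has posterior mean $Z$ and covariance
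$$\Omega=\sum_k(\hat W_k^\top\hat W_k)\otimes V_k\asymp I .$$
Also $\psi_\theta=\psi(\theta_{\mathcal B},\Xi)$, where $\psi(\cdot,\cdot)$ projects $\beta$ onto the joint span of its arguments.

Gaussian regression gives $\theta_{\mathcal B}=\eta+R(\Xi-Z)$, where $\eta$ has mean $A$ and is independent of $\Xi$. By (4),
$$\|R\|\lesssim\max_k|\hat W_k|/r_k\lessapprox N^{-1/2}.$$
Let $\pi$ be the nearest-point map onto the ball of radius $t^{-1/5}$ about $A$. By (4) again, $\pi(\eta)=\eta$ outside posterior probability $\exp(-t^{1/20})$. Set $\tilde\psi=\psi(\pi(\eta),\Xi)$.

Every $A'$ in the ball is well conditioned, so
$$\frac1{s_{\min}(A',\Xi)}\lesssim(1+|\Xi|)\Big(1+\sum_i\frac1{\operatorname{dist}(\xi_i,\operatorname{span}(A',\xi_{-i}))}\Big).$$
Given the other columns $\xi_{-i}$, each distance is the norm of a Gaussian vector in dimension $d-K+1\ge2$. The small-ball bound controls its negative moments of every order below two. By Hölder's inequality,
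$$\big\|1/s_{\min}(A',\Xi)\big\|_{L^{7/4}}\lessapprox1.\tag{6}$$
This remains true if the mean of $\Xi$ is moved anywhere on the segment $[0,Z]$. Projection perturbation now gives $\|\psi_\theta-\tilde\psi\|_{L^{3/2}}\lessapprox N^{-1/2}$.

**Differentiating.** The score $V_k^{-1}(\theta_k-\hat\theta_k)$ has $L^3$ norm $O(\sqrt{r_k})$. Replacing $\psi_\theta$ by $\tilde\psi$ in the definition of $D_k$ therefore costs $\tilde O(\sqrt{r_k/N})$. The resulting matrix is the derivative of $\mathbb E\tilde\psi$ under translation of $\theta_k$, with $\tilde\psi$ held fixed as a function of $\theta$.

A translation by $h$ moves column $i$ of $\Xi$ by $\hat W_{ki}h$. It moves $\eta$ by $\tilde O\big((1+\sqrt{r_k/N})|h|\big)$. The derivative of $\mathbb E\tilde\psi$ under translation of $\eta$ is $\tilde O(1)$, by (6) and because $\pi$ is $1$-Lipschitz. Define
$$F(Z')=\mathbb E\,\psi\big(\pi(\eta),Z'+\Xi-Z\big),\qquad G_i=\partial_iF(Z),$$
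where $\partial_i$ is the Jacobian in column $i$. The function $F$ is even. It is a Gaussian smoothing of a bounded function, so its Hessian is bounded. Hence $|G|\lesssim|Z|$. The chain rule and $\hat W-W=\tilde O(1)$ give (5).

**Reduction to independent columns.** Under either additional hypothesis, (1) and (4) give $\Omega=H\otimes\Lambda+\tilde O(t^{-1/4})$ for some $H,\Lambda\asymp I$. Define $F_0$ as $F$, with $A$ in place of $\pi(\eta)$ and $H\otimes\Lambda$ in place of $\Omega$.

Both Hessians are integrals of $\psi$ against second derivatives of a Gaussian density. By (6), they differ by $\tilde O(t^{-1/5})$ on $[0,Z]$. Both functions are even, so
$$G=\nabla F_0(Z)+\tilde O(t^{-1/5}|Z|).$$
It suffices to bound $|\nabla F_0(Z)|$ from below.

Right multiplication by $H^{-1/2}$ preserves spans and changes norms by bounded factors, so we may take $H=I$. After projecting orthogonally to $A$, we may regard $\Xi$ as a $q\times\ell$ matrix with mean $Z$ and independent columns of a common covariance, again called $\Lambda$. Up to an additive constant, $\psi=P_\Xi\beta_\perp$, where $\beta_\perp=(I-P_A)\beta$ and $|\beta_\perp|\asymp1$.

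**The gradient does not vanish.** Let $p=\Xi(\Xi^\top\Xi)^{-1}$, with columns $p_i$. Differentiating the projection gives
$$\partial_i\psi=(p_i^\top\beta_\perp)(I-P_\Xi)+p_ie^\top,$$
and consequently
$$(\partial_i\psi)\beta_\perp-\tfrac12(\partial_i\psi)^\top\beta_\perp=|e|^2p_i .$$
The derivative is integrable by the small-ball bound. Rank-deficient matrices have codimension at least two, so almost every coordinate line avoids them. We may thus differentiate under the expectation, which gives $|\nabla F_0(Z)|\gtrsim\big|\mathbb E[|e|^2p]\big|$.

Write the singular value decomposition as $\Xi=\sum_j\omega_ju_jo_j^\top$, and set $y_j=\omega_ju_j^\top\Lambda^{-1}Zo_j$. The law of $\Xi$ has density proportional to $\exp(\sum_jy_j)$ with respect to the centered law. The centered law is invariant under right multiplication by orthogonal matrices, and hence under changing the sign of any one term of the decomposition.

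Such a change reverses one $y_j$ and preserves the others, together with $e$ and all singular values. Conditional on the orbit of $\Xi$ under these changes, $y_j$ therefore has mean $y_j\tanh y_j$. It follows that
$$\big\langle\mathbb E[|e|^2p],\Lambda^{-1}Z\big\rangle=\mathbb E\Big[|e|^2\sum_j\frac{y_j}{\omega_j^2}\Big]=\mathbb E\Big[|e|^2\sum_j\frac{y_j\tanh y_j}{\omega_j^2}\Big].$$
The last integrand is nonnegative. With probability at least $1/2$, three bounds hold together:

- $|e|\gtrapprox1$, by Lemma 6;
- $\max_j\omega_j\lessapprox1$, by Markov's inequality;
- $\max_j|y_j|\gtrsim|Z|$, since $\sum_jy_j$ is Gaussian with standard deviation $\asymp|Z|$.

As $y\tanh y\ge y^2/(1+|y|)$ and $|Z|\lessapprox1$, the expectation is $\gtrapprox|Z|^2$. Cauchy–Schwarz gives $|\nabla F_0(Z)|\gtrapprox|Z|$. □

#### B.2.3 From gains to selections

**Lemma 11** (Selection rule)**.** *Suppose $\ell=1$ or Assumption 2(a) holds.*

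1. *If an essential source $k$ is selected, then $r_k\lessapprox\min\{N,\sqrt t/|Z|\}$.*
2. *If a redundant source $k$ is selected, then $|W_k|^2\approx r_k$.*
3. *If $\ell=1$, then $N\approx t$. In this case, selecting an essential source $k$ implies $1/r_k\gtrapprox s_t+1/t$. Selecting a redundant source implies $1/r_k\lessapprox s_t+1/t$ for every essential $k$.*

*Proof.* Set $\gamma_k=(1+|\sum_iW_{ki}G_i|)/r_k$ and $\gamma_*=\max_k\gamma_k$. Lemma 9 and (5) give
$$\gamma_k\lessapprox\sqrt{\Delta_k}+(r_kN)^{-1/2},\qquad\sqrt{\Delta_k}\lessapprox\gamma_k+(r_kN)^{-1/2}.$$
The largest $\sqrt{\Delta_j}$ is $\gtrapprox1/\min_jr_j$, so the first inequality shows that it is $\gtrapprox\gamma_*$. Also $(r_kN)^{-1/2}\le\sqrt{\gamma_k\gamma_*}$. For the selected source, the second inequality thus gives $\gamma_*\lessapprox\sqrt{\gamma_k\gamma_*}$. Hence $\gamma_k\approx\gamma_*$.

An essential source has $\gamma_k=1/r_k$, and an index $i\notin\mathcal B$ has $\gamma_i=(1+\sqrt{r_i}|G_i|)/r_i$. So $\gamma_*\ge1/N$, and $\gamma_*\gtrapprox|Z|/\sqrt t$ by Proposition 10. This proves part 1.

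For redundant $k$, the triangle inequality gives $r_k\gamma_k\lesssim r_i\gamma_i$ for some $i\notin\mathcal B$ with $W_{ki}\ne0$. If $k$ is selected, then $r_k\lessapprox r_i\lesssim|W_k|^2\lesssim r_k$. This proves part 2.

If $\ell=1$, then $|W_k|^2\lesssim N$, so every selected source has $r_k\lessapprox N$. The last selection of the most sampled source gives $N\approx t$. Since $|Z|\asymp\sqrt N\,s_t$, every redundant source $j$ has $\gamma_j\approx s_t+1/t$. This proves part 3. □

#### B.2.4 Transience

*Proof of Theorem 2.* Choose $B:\mathbb R^d\to\mathbb R^q$ with $B\theta^\star=0$, and numbers $\alpha'>\alpha>0$, such that
$$\operatorname{tr}\Gamma_k>(2+\alpha')\|\Gamma_k\|,\qquad\Gamma_k=B\Sigma_k^{-1}B^\top,\quad k\in\mathcal R.\tag{7}$$
In case (a), make every $\Gamma_k$ a multiple of the identity, which allows any $\alpha'<q-2$. In case (b), $|\mathcal R|\le q-1$, so spectral balancing applies on $\mathcal S^\perp$.

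Let $U$ be a basis matrix of $\ker\theta^\star$ with $U^\top\operatorname{diag}(1/r_k)U=I$. It differs from $W$ by a right factor that is bounded and has bounded inverse. Define
$$Y=B\hat\theta U,\qquad\epsilon=\Big(\sum_{k\in\mathcal R}r_k\Big)^{-1/10},\qquad\rho^2=|Y|^2+\epsilon^2,\qquad f_t=\rho^{-\alpha'}.$$
Selecting an essential source leaves $f_t$ unchanged.

Suppose a redundant source $k$ is selected, and first hold $U$ and $\epsilon$ fixed. Then $Y$ moves by $\zeta=B\delta U_k$. Put $h=|U_k|/r_k$. Lemma 11 and (4) give $h\approx r_k^{-1/2}$ and $h=o(\epsilon)$. By (2), $|\mathbb E\zeta|\lessapprox1/r_k$. The second-moment operator of $\zeta$ has trace $h^2\sigma_k^2(\operatorname{tr}\Gamma_k+o(1))$ and norm $h^2\sigma_k^2(\|\Gamma_k\|+o(1))$.

Viewing $Y$ as a vector, the Hessian of $\rho^{-\alpha'}$ is
$$-\alpha'\rho^{-\alpha'-2}\big(I-(\alpha'+2)YY^\top/\rho^2\big).$$
By (7), the expected second-order Taylor term is at most $-ch^2\rho^{-\alpha'-2}$ for some $c>0$.

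The expected remainder is $O(h^3\rho^{-\alpha'-3})$, which is of smaller order. On $\{|\zeta|\le\rho/2\}$, this follows from the third derivative. On the complement, the Taylor polynomial is $O(|\zeta|^3\rho^{-\alpha'-3})$. The function itself is at most $\epsilon^{-\alpha'}\le h^{-\alpha'}$ there, and that event has probability $O((h/\rho)^{\alpha'+3})$.

Now update $U$ and $\epsilon$. Increasing $r_k$ increases $UU^\top$ in the semidefinite order, which can only increase $|Y|$. Updating $\epsilon$ multiplies $\rho^{-\alpha'}$ by at most $1+O(1/r_k)$. With $\mathcal F_t$ the data filtration, we obtain
$$\mathbb E[f_{t+1}\mid\mathcal F_t]-f_t\le\rho^{-\alpha'-2}\Big(-\tfrac c2h^2+\tilde O\big((\rho+\rho^2)/r_k\big)\Big).$$
The right side is negative unless $\rho\gtrapprox1$, and in that case it is $\lessapprox1/r_k$.

Fix $\gamma\in(1,\alpha'/\alpha)$. Each source passes through each count at most once, and $r_k\lesssim t$. The positive parts of the drift of $f_t/(\log t)^\gamma$ are therefore summable, by comparison with $\sum_r r^{-1}(\log r)^{-(1+\gamma)/2}$. The almost-supermartingale theorem gives $f_t\lesssim(\log t)^\gamma$.

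Since $\epsilon$ decays polynomially by (4), it follows that $|Y|\gtrsim(\log t)^{-\gamma/\alpha'}$. Also $\|BP_A\|\lessapprox t^{-1/4}$, so $|Y|\lesssim|Z|+\tilde O(t^{-1/4})$. Hence $|Z|\gtrsim(\log t)^{-\gamma/\alpha'}$. Apply part 1 of Lemma 11 at the last selection of an essential source. As $\gamma/\alpha'<1/\alpha$, this proves the upper bound. □

*Proof of Corollary 3.* Let $\mathbb P'$ and $\mathbb P$ be the laws of the data through round $T$ under $\theta^{(T)}$ and $\theta^\star$. Each label contributes $O(1/T)$ to their divergence, so the chain rule gives $\mathrm{KL}(\mathbb P'\|\mathbb P)=O(1)$. For every event $E$, data processing gives
$$\mathbb P'(E)\log\frac1{\mathbb P(E)}\le\mathrm{KL}(\mathbb P'\|\mathbb P)+\log2.$$
Apply this to the failure event, whose $\mathbb P$-probability tends to zero by Theorem 2. □

### B.3 Proof of Theorem 4: record lows

*Proof.* The upper bound is part 3 of Lemma 11, applied at the last selection of $k$.

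For the lower bound, let $\tilde s=|(I-P_{\hat\theta_{-1}})\hat\theta w|$, so that $\tilde s_t\asymp s_t$. Fix a large $\tau$. Let $\tau'\le\tau$ index the last state at which a redundant source is selected. Since $N\approx\tau$, we have $\tau'\approx\tau$. Put $y=\tilde s_{\tau'}+1/\tau$. By Lemma 11, every essential count at $\tau'$ is $\gtrapprox1/y$.

Between $\tau'$ and $\tau$, the redundant columns take at most one step, of size $\tilde O(\log\tau/\tau)$. By (1), the essential columns move by $\tilde O(\sqrt y)$, and they do not enter $\hat\theta w$. Since $|\hat\theta w|\lessapprox\tau^{-1/2}$, projection perturbation gives
$$|\tilde s_\tau-\tilde s_{\tau'}|\le\tilde O\Big(\frac{\log\tau}\tau+\sqrt{\frac y\tau}\Big)\le\frac y2+\frac{(\log\tau)^2}\tau .$$
Thus $y\lesssim s_\tau+(\log\tau)^2/\tau$. Counts are nondecreasing, so maximizing over $\tau$ completes the proof. □

### B.4 Proof of Theorem 5: the random exponent

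First draw $\theta^\star$ from the learner's prior conditioned on $\theta w=0$. Write $\mathbb P$ for the joint law of $\theta^\star$ and the data. The learner still uses the unconditioned prior. Assumption 1 holds almost surely with $\ell=1$, so the preceding pathwise bounds hold $\mathbb P$-almost surely.

We no longer need the target geometry, and we change coordinates so that $\Sigma_k=I$. This changes $s_t$ by bounded factors. Define
$$v_t=\sum_kw_k^2\sigma_k^2/r_k,\qquad X_t=\tfrac12\log\det(\hat\theta^\top\hat\theta)-\log v_t .$$
Lemma 11 gives $e^{X_t}\approx ts_t$. Theorem 4 therefore reads
$$\log r_k(T)=\max_{2\le t\le T}\big(\log t-\max\{X_t,0\}\big)+o(\log T),\qquad k\in\mathcal E.\tag{8}$$

Since $s_t\lesssim|\hat\theta w|\lessapprox t^{-1/2}$, we have $X_t\le(\frac12+o(1))\log t$. Lemma 8, with $u\perp\mathcal S$ and $M$ large, gives $s_t\gtrsim N^{-1/2}$ whenever $N\in\{n_j\}$. Hence $\max_{\tau\le t}X_\tau=(\frac12+o(1))\log t$.

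For $a>0$, let $\tau_a$ be the first round with $X_t\ge a\log T$. Almost surely,
$$\tau_a=T^{2a+o(1)},\qquad X_{\tau_a}=(a+o(1))\log T.\tag{9}$$

**Lemma 12** (Exit probabilities)**.** *For $0<b<a<a'$, as $T\to\infty$,*
$$\mathbb P\big(X_t>b\log T\text{ for }\tau_a\le t\le\tau_{a'}\ \big|\ \mathcal F_{\tau_a}\big)\longrightarrow\frac{a-b}{a'-b}\quad\text{in probability.}$$

*Proof.* **The increment.** Suppose source $k$ is selected. The orthogonal complement of the other $K-1$ columns of $\hat\theta$ is a plane. Let $u$ and $\delta_\perp$ be the components of $\hat\theta_k$ and $\delta$ in that plane. Then
$$X_{t+1}-X_t=\log\frac{|u+\delta_\perp|}{|u|}+\log\frac{v_t}{v_{t+1}}.$$
The gradient of the first term at $\delta=0$ is $p_k=u/|u|^2$. It satisfies $p_k^\top\hat\theta_j=\mathbf 1\{j=k\}$ and $|p_k|\le1/s_t$.

Put $\lambda=|p_k|/r_k$. We claim that
$$\lambda\lessapprox1/(ts_t)\approx e^{-X_t}.\tag{10}$$
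For redundant $k$, this follows from $r_k\approx t$. For essential $k$, let $p_k'$ be the corresponding dual vector of the well-conditioned matrix $\hat\theta_{-1}$. Then $p_k=p_k'-(p_k'^\top\hat\theta w)p_1$, so $|p_k|\lessapprox t^{-1/2}/s_t$. Now (4) gives (10).

**Cancellation of the drift.** Given $\mathcal F_t$, the matrix $\theta^\star$ has law $\mu_t$ conditioned on $\theta w=0$. Thus $\theta_k^\star-\hat\theta_k$ is Gaussian, with covariance at most $V_k$ and mean
$$-w_kV_k\Big(\sum_jw_j^2V_j\Big)^{-1}\hat\theta w .$$
For essential $k$, this mean is zero and $v_{t+1}=v_t$. For redundant $k$, (1), (2), and $p_k^\top\hat\theta w=w_k$ give
$$p_k^\top\mathbb E\delta=-\frac{w_k^2\sigma_k^2}{r_k^2v_t}+\tilde O(\lambda/t),\qquad\log\frac{v_t}{v_{t+1}}=\frac{w_k^2\sigma_k^2}{r_k^2v_t}+\tilde O(t^{-2}).$$
The leading terms cancel.

The Hessian of $\log|\cdot|$ in the plane has trace zero, while $\mathbb E\delta\delta^\top=r_k^{-2}(\sigma_k^2I+\tilde O(t^{-1/4}))$. The expected second-order term is therefore $\tilde O(\lambda^2t^{-1/4})$.

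Set $Y_t=X_t/\log T$. For a fixed compactly supported $\Phi\in C^3$, Taylor's theorem now gives
$$\mathbb E[\Phi(Y_{t+1})-\Phi(Y_t)\mid\mathcal F_t]=\frac{\sigma_k^2\lambda^2\,\Phi''(Y_t)}{2(\log T)^2}+\tilde O\big(\lambda^3+\lambda^2t^{-1/4}+\lambda/t+t^{-2}\big).\tag{11}$$
On the event $|p_k||\delta|>1/2$, boundedness of $\Phi$ keeps the remainder $O(|p_k|^3|\delta|^3)$. The singularity of the logarithm thus contributes only to the $\lambda^3$ term.

**Optional stopping.** Start at $\tau_a$, and stop when $Y_t$ leaves $(b,a')$. Also stop if $t\notin[T^a,T^{3a'}]$, or if one of the bounds used for (11) fails. These bounds are (4), (10), $N\gtrapprox t$, $|\hat\theta w|\lessapprox t^{-1/2}$, and the estimate for $r_kV_k$ in (1). Each depends only on the data and holds eventually with a deterministic exponent. Together with (9), this shows that the additional stopping has vanishing probability.

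Choose $\Phi_\pm(y)=y\pm\epsilon y^2$ on $[0,a'+1]$. Before stopping, $\lambda\lessapprox T^{-b}$. For large $T$, the main term in (11) therefore dominates the first two errors, and the last two errors sum to $o(1)$. Up to this total error, $\Phi_+(Y_t)$ is a bounded submartingale and $\Phi_-(Y_t)$ is a bounded supermartingale.

The initial value tends to $a$ by (9). The overshoot at exit tends to zero, since $|p_k||\delta|\lesssim\lambda\log t=o(1)$ along the path. Apply optional stopping to both processes, let $T\to\infty$, and then let $\epsilon\to0$. □

*Proof of Theorem 5.* Fix $x\in(\frac12,1)$ and a small $\epsilon>0$. For each positive multiple $a$ of $\epsilon$, call $[\tau_a,\tau_{a+\epsilon}]$ *stage $a$*. By (9), $\log t/\log T$ lies in $[2a-o(1),\,2a+2\epsilon+o(1)]$ during this stage. Outside an event of vanishing probability, (8) gives two implications.

- Suppose $X_t>(2a-x+5\epsilon)\log T$ throughout each stage with $\frac x2-2\epsilon\le a\le\frac12$. Then $r_k(T)\le T^x$. Indeed, these stages extend past $T$, and all earlier rounds have $t\le T^{x-\epsilon}$.
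- Suppose $r_k(T)\le T^x$. Then $X_t>(2a-x-\epsilon)\log T$ throughout each stage with $\frac x2+\epsilon\le a\le\frac12-2\epsilon$.

All these barriers lie strictly between $0$ and $a\log T$. By Lemma 12, each stage condition has limiting conditional probability $1-\epsilon/(x-a)+O(\epsilon^2)$. There are finitely many stages, so successive conditioning multiplies these limits. As $\epsilon\to0$, both products converge to
$$\exp\Big(-\int_{x/2}^{1/2}\frac{da}{x-a}\Big)=\frac{x-1/2}{x/2}=2-\frac1x .$$

The first stage starts at a time tending to infinity. The same argument therefore applies after intersecting with any event in a fixed $\mathcal F_n$. By approximation in $L^1$,
$$\mathbb E\big[L\,\mathbf 1\{r_k(T)\le T^x\}\big]\longrightarrow(2-1/x)\,\mathbb E L\tag{12}$$
for every integrable $\mathcal F_\infty$-measurable $L$.

The matrix $\theta^\star=\lim_t\hat\theta$ is $\mathcal F_\infty$-measurable, and the conditioned prior has a positive density on $\{\theta w=0\}$. Taking $L$ to be a density ratio proves the limit law for every density on this subspace.

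Finally, let $J\subset(\frac12,1)$ be a nonempty open interval. Let $L$ indicate the event that $\log r_k(T)/\log T\notin J$ for all $T\ge n$. The limit law gives $J$ positive mass, so (12) forces $\mathbb EL=0$. Taking all $n$ and all rational intervals shows that every point of $[\frac12,1]$ is almost surely a limit point. By (4) and $r_k(T)\lesssim T$, there are no others. This conclusion passes to every density by absolute continuity. □
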